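\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,tabularx}
\usepackage{float,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\conv}{conv}

\title{A Short Convergence Proof for Auto-conditioned\\ Multiobjective Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives one short convergence proof for AC-SDM and AC-NGDM, the two linesearch-free multiobjective methods of Jiang (2026). It recovers all three known guarantees: Pareto criticality of accumulation points, the $O(1/\sqrt{k})$ rate in the nonconvex case, and the $O(1/k)$ rate in the convex case. They follow from two properties of a step: its negative lies in the convex hull of the scaled gradients, and, after finitely many iterations, it lowers every scaled objective by at least half its squared length. The proof needs no min--max subproblem, no continuity of the direction, no count of unsuccessful iterations, and no averaging of multipliers. The hypotheses and the convex bound are unchanged, and the nonconvex bound improves by the factor $\sqrt{2\alpha/(\alpha-1)}$, where $\alpha>1$ is the parameter of the methods.
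\end{abstract}

\section{Introduction}

Our subject is the problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^n} f(x):=\bigl(f_1(x),\ldots,f_m(x)\bigr)^T,
\end{equation}
in which $f_i:\mathbb{R}^n\to\mathbb{R}$ has an $L_i$-Lipschitz gradient and the constants $L_i$ are unknown.

The basic first-order method for \eqref{eq:problem} is the steepest descent method of \citet{fliege2000}. \citet{fliege2019} obtained its convergence rates, and \citet{tanabe2023} obtained rates in terms of merit functions for its proximal extension. These analyses rely on a line search or on known Lipschitz constants. For a single objective, \citet{lan2024} avoided both by taking the stepsize from the largest curvature observed so far. \citet{yagishita2025} simplified the nonconvex analysis of this auto-conditioned rule.

\citet{jiang2026} carried the rule over to \eqref{eq:problem} in two forms. The auto-conditioned steepest descent method (AC-SDM) keeps one curvature estimate, and the auto-conditioned normalized gradient descent method (AC-NGDM) keeps one for each objective. The main result of that paper is that both methods have only Pareto critical accumulation points, with rates $O(k^{-1/2})$ in general and $O(k^{-1})$ under convexity. The methods are treated separately. For each, criticality is derived from the continuity of the solution of a min--max subproblem, and the convex rate from a multiplier-weighted three-point inequality.

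Our starting point is that the sufficient decrease inequality in that analysis gives away half of the available first-order descent. When this half is kept, the inequality is exactly strong enough to yield the convex rate as well. This leads to the following contributions.
\begin{itemize}
\item We prove the three guarantees for both methods at once, from two lemmas of a few lines each. Beyond elementary analysis, we use only the descent lemma and the gradient inequality for convex functions.
\item The shorter proof gives slightly more. The decrease constant rises from $(\alpha-1)L_0/4$ to $\alpha L_0/2$, and in the convex case the iterates converge and the rate is $o(1/k)$.
\end{itemize}

Section~2 fixes the notation and describes the direction. Section~3 states the methods and proves the guarantees. Section~4 compares the argument with earlier ones and credits its ingredients, and Section~5 concludes.

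\section{Preliminaries}

\subsection{Notations and definitions}

The norm is Euclidean, $[m]:=\{1,\ldots,m\}$, and vectors in $\mathbb{R}^m$ are compared componentwise. With $L:=\max_{i\in[m]}L_i$, the descent lemma reads
\begin{equation}\label{eq:descent-lemma}
f_i(x+d)\le f_i(x)+\langle\nabla f_i(x),d\rangle+\frac{L}{2}\|d\|^2,
\qquad x,d\in\mathbb{R}^n,\quad i\in[m].
\end{equation}
A point $x$ is \emph{Pareto critical} if $\max_{i\in[m]}\langle\nabla f_i(x),z\rangle\ge0$ for every $z\in\mathbb{R}^n$. For convex problems, progress is measured by the merit function of \citet{tanabe2024},
\[
u_0(x):=\sup_{y\in\mathbb{R}^n}\min_{i\in[m]}\{f_i(x)-f_i(y)\}\ge0 .
\]
It vanishes exactly when $x$ is a weak Pareto solution, that is, when no $y$ satisfies $f(y)<f(x)$.

\subsection{The steepest descent direction}

Both methods step against the least-norm point of a convex hull. We need two standard facts about this point \citep{wolfe1976,desideri2012}.

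\begin{lemma}\label{lem:hull}
Let $-d$ be the point of least norm in $\conv\{g_1,\ldots,g_m\}\subset\mathbb{R}^n$. Then
\begin{enumerate}
\item[\textup{(a)}] $\min_{i}\langle g_i,z\rangle\le\langle -d,z\rangle\le\max_{i}\langle g_i,z\rangle$ for every $z\in\mathbb{R}^n$;
\item[\textup{(b)}] $\langle g_i,-d\rangle\ge\|d\|^2$ for every $i\in[m]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $-d$ is a convex combination of the $g_i$. For (b), the function $t\mapsto\|-d+t(g_i+d)\|^2$ is minimized on $[0,1]$ at $t=0$. Hence its derivative there, $2\langle -d,g_i+d\rangle$, is nonnegative.
\end{proof}

\section{Auto-conditioned methods for multiobjective optimization}

The two methods differ only in the update of the curvature estimates, so we write them as one algorithm.

\begin{algorithm}[H]
\caption{AC-SDM and AC-NGDM \citep{jiang2026}}\label{alg}
\begin{algorithmic}[1]
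\Require $x^0\in\mathbb{R}^n$, $\alpha>1$, $L_0>0$.
\State Set $\gamma_i^1=L_0$ for $i\in[m]$.
\For{$k=1,2,\ldots$}
\State Set $g_i^k=\nabla f_i(x^{k-1})/(\alpha\gamma_i^k)$ for $i\in[m]$.
\State Let $-d^k$ be the point of least norm in $\conv\{g_1^k,\ldots,g_m^k\}$, and set $x^k=x^{k-1}+d^k$.
\State For $i\in[m]$, define $L_i^k$ (with $L_i^k=0$ if $d^k=0$) by
\begin{equation}\label{eq:curvature}
f_i(x^k)=f_i(x^{k-1})+\langle\nabla f_i(x^{k-1}),d^k\rangle+\frac{L_i^k}{2}\|d^k\|^2 .
\end{equation}
\State For $i\in[m]$, set
\[
\gamma_i^{k+1}=
\begin{cases}
\max\{\gamma_i^k,L_1^k,\ldots,L_m^k\}&\text{(AC-SDM)},\\
\max\{\gamma_i^k,L_i^k\}&\text{(AC-NGDM)}.
\end{cases}
\]
\EndFor
\end{algorithmic}
\end{algorithm}

Under the first rule all $\gamma_i^k$ share one value $\gamma_k$, so $d^k$ is the steepest descent direction divided by $\alpha\gamma_k$. This is Algorithm~1 of \citet{jiang2026}. The second rule gives Algorithm~2 there. We omit the stopping test, which only truncates the sequence. Throughout, either rule may be used, and $\Gamma:=\max\{L_0,L\}$.

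\subsection{Global convergence}

\begin{lemma}\label{lem:decrease}
Each sequence $\{\gamma_i^k\}_k$ lies in $[L_0,\Gamma]$ and has a limit $\gamma_i^*$. There is an integer $N\ge0$ such that
\begin{equation}\label{eq:N}
L_i^k\le\alpha\gamma_i^k,\qquad i\in[m],\quad k>N,
\end{equation}
and for every such $N$,
\begin{equation}\label{eq:decrease}
\frac{f_i(x^{k-1})-f_i(x^k)}{\alpha\gamma_i^k}\ge\frac12\|d^k\|^2,\qquad i\in[m],\quad k>N.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:descent-lemma}, $L_i^k\le L$ for all $i$ and $k$. So the nondecreasing sequence $\{\gamma_i^k\}_k$ stays in $[L_0,\Gamma]$ and converges. Therefore $L_i^k/\gamma_i^k\le\gamma_i^{k+1}/\gamma_i^k\to1<\alpha$, which gives \eqref{eq:N}. For $k>N$, \eqref{eq:curvature}, Lemma~\ref{lem:hull}(b) and \eqref{eq:N} give
\[
\frac{f_i(x^{k-1})-f_i(x^k)}{\alpha\gamma_i^k}
=\langle g_i^k,-d^k\rangle-\frac{L_i^k}{2\alpha\gamma_i^k}\|d^k\|^2
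\ge\|d^k\|^2-\frac12\|d^k\|^2 .\qedhere
\]
\end{proof}

From now on, $N$ is any nonnegative integer satisfying \eqref{eq:N}. By \eqref{eq:decrease}, every objective is nonincreasing along $\{x^k\}_{k\ge N}$, so these iterates lie in the closed set
\[
\Omega_N:=\{x\in\mathbb{R}^n: f(x)\le f(x^N)\}.
\]

\begin{assumption}\label{ass}
The set $\Omega_N$ is bounded.
\end{assumption}

\begin{theorem}\label{thm:global}
All accumulation points of $\{x^k\}$ are Pareto critical. Under Assumption~\ref{ass}, $\{x^k\}$ is bounded.
\end{theorem}

\begin{proof}
Let $x^{k_j-1}\to x^*$. The monotone sequence $\{f_1(x^k)\}_{k\ge N}$ has a subsequence tending to $f_1(x^*)$, so it converges. Then \eqref{eq:decrease} and $\gamma_1^k\ge L_0$ give $d^k\to0$. For every $z\in\mathbb{R}^n$, Lemma~\ref{lem:hull}(a) yields
\[
\max_{i\in[m]}\frac{\langle\nabla f_i(x^*),z\rangle}{\alpha\gamma_i^*}
=\lim_{j\to\infty}\max_{i\in[m]}\langle g_i^{k_j},z\rangle
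\ge\lim_{j\to\infty}\langle-d^{k_j},z\rangle=0 .
\]
The denominators are positive, so $x^*$ is Pareto critical. The second claim holds because $x^k\in\Omega_N$ for $k\ge N$.
\end{proof}

\subsection{The non-convex case}

\begin{theorem}\label{thm:nonconvex}
Under Assumption~\ref{ass}, put $D:=\min_{i\in[m]}\bigl(f_i(x^N)-\min_{x\in\Omega_N}f_i(x)\bigr)$. Then
\[
\min_{N<\ell\le k}\|d^\ell\|\le\sqrt{\frac{2D}{\alpha L_0(k-N)}},\qquad k>N.
\]
\end{theorem}

\begin{proof}
Use $\gamma_i^\ell\ge L_0$ in \eqref{eq:decrease} and sum over $N<\ell\le k$. For every $i\in[m]$ this gives
\[
\frac{\alpha L_0}{2}(k-N)\min_{N<\ell\le k}\|d^\ell\|^2
\le f_i(x^N)-f_i(x^k)\le f_i(x^N)-\min_{x\in\Omega_N}f_i(x).\qedhere
\]
\end{proof}

\subsection{The convex case}

Suppose that a point $y$ is better than $x^k$ by a margin $\delta$ in every objective. We show that each step from $x^N$ to $x^k$ reduced the squared distance to $y$ by at least a fixed multiple of $\delta$. Hence $\delta$ must be small.

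\begin{theorem}\label{thm:convex}
Suppose that $f_1,\ldots,f_m$ are convex and that $\Omega_N$ has diameter at most $\Theta<\infty$. Then
\[
u_0(x^k)\le\frac{\alpha\max\{L_0,L\}\,\Theta^2}{2(k-N)},\qquad k>N.
\]
\end{theorem}

\begin{proof}
Fix $y\in\mathbb{R}^n$. We must bound $\delta:=\min_{i}\{f_i(x^k)-f_i(y)\}$, and we may assume $\delta\ge0$, so that $y\in\Omega_N$. Let $N<\ell\le k$. By Lemma~\ref{lem:hull}(a), some $i\in[m]$ satisfies the first inequality in
\[
\langle-d^\ell,x^{\ell-1}-y\rangle
\ge\langle g_i^\ell,x^{\ell-1}-y\rangle
\ge\frac{f_i(x^{\ell-1})-f_i(y)}{\alpha\gamma_i^\ell}
\ge\frac12\|d^\ell\|^2+\frac{\delta}{\alpha\Gamma}.
\]
The second inequality is convexity. The third follows from \eqref{eq:decrease}, since $f_i(x^\ell)-f_i(y)\ge f_i(x^k)-f_i(y)\ge\delta$ and $\gamma_i^\ell\le\Gamma$. As $x^\ell=x^{\ell-1}+d^\ell$, the chain says that
\begin{equation}\label{eq:distance}
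\|x^\ell-y\|^2\le\|x^{\ell-1}-y\|^2-\frac{2\delta}{\alpha\Gamma}.
\end{equation}
Summing over $N<\ell\le k$ gives $2\delta(k-N)/(\alpha\Gamma)\le\|x^N-y\|^2\le\Theta^2$.
\end{proof}

This completes the proof of the three guarantees. The following by-product of \eqref{eq:distance} is not stated in \citet{jiang2026}.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:convex}, $\{x^k\}$ converges and $u_0(x^k)=o(1/k)$.
\end{corollary}

\begin{proof}
The sequence has an accumulation point $x^*$, and $f(x^*)\le f(x^k)$ for all $k\ge N$. By \eqref{eq:distance} with $y=x^*$, the distances $\|x^k-x^*\|$ are nonincreasing for $k\ge N$, so they tend to $0$. Now let $j=\lfloor k/2\rfloor>N$, and take $y$ and $\delta\ge0$ as above. Summing \eqref{eq:distance} over $j<\ell\le k$ gives
\[
\frac{k\delta}{\alpha\Gamma}\le\|x^j-y\|^2-\|x^k-y\|^2\le2\Theta\|x^j-x^k\| .
\]
Hence $k\,u_0(x^k)\le2\alpha\Gamma\Theta\|x^{\lfloor k/2\rfloor}-x^k\|\to0$.
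\end{proof}

\section{Comparison with earlier analyses}

\subsection{The statements}

The indices $N_1$ and $N_2$ of \citet{jiang2026} are chosen so that $L_i^k\le\beta\gamma_i^k$ at all later iterations, where $\beta=(\alpha+1)/2$. Such indices exist by the proof of Lemma~\ref{lem:decrease}, because $\beta>1$. They satisfy \eqref{eq:N}, because $\beta<\alpha$. We may therefore take $N=N_1$ for AC-SDM and $N=N_2$ for AC-NGDM, and Assumption~\ref{ass} becomes the level set assumption of that paper. With this choice:
\begin{itemize}
\item Theorem~\ref{thm:global} gives Jiang's Theorem~2 and Lemma~7, and criticality no longer needs a bounded level set.
\item Theorem~\ref{thm:nonconvex} gives Jiang's Theorems~3 and~8. The bound there is $\sqrt{D/(c(k-N))}$ with $c=(\alpha-1)L_0/4$, and ours has $\alpha L_0/2$ in place of $c$. At the value $\alpha=1.1$ used in Jiang's experiments, our bound is smaller by the factor $\sqrt{22}$.
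\item Theorem~\ref{thm:convex} gives Jiang's Theorems~5 and~9 with the same constant.
\end{itemize}
The two bounds at iteration $k$ use \eqref{eq:N} only up to iteration $k$, so they also hold for a run ended by a stopping test.

\subsection{The proofs}

Table~\ref{tab} lists the steps that have been removed. The first four rows are savings for each method on its own, and the last is the saving from treating the two together.

\begin{table}[H]
\centering\small
\caption{Auxiliary steps in \citet{jiang2026}, numbered as there, and their replacements.}\label{tab}
\smallskip
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{0.36\textwidth}@{}}
\toprule
Original proof & Present proof\\
\midrule
Min--max subproblem, its optimal value, strong duality and KKT conditions (Section~2.2, Lemmas~2 and~5) & One derivative along a segment\\
\addlinespace
Count of unsuccessful iterations (Theorems~1 and~7) & $\gamma_i^{k+1}/\gamma_i^k\to1$\\
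\addlinespace
Continuity of the direction in $x$ and in $(x,\gamma)$, and description of its zeros (Lemmas~1 and~5, Corollary~1, Theorem~6) & A limit in the inequality that defines criticality\\
\addlinespace
Multiplier-weighted three-point inequalities (Lemmas~4 and~8) & Reuse of \eqref{eq:decrease}, for one objective per step\\
\addlinespace
A second analysis for AC-NGDM, with rescaled and averaged multipliers (Section~4) & Not needed\\
\bottomrule
\end{tabularx}
\end{table}

The fourth row depends on the constant in \eqref{eq:decrease}. The original decrease lemmas use only $\langle g_i^k,-d^k\rangle\ge\frac12\|d^k\|^2$, which leads to \eqref{eq:decrease} with $(\alpha-1)/(4\alpha)$ in place of $1/2$. That is too small to cancel the term $\|d^\ell\|^2$ in the expansion of $\|x^\ell-y\|^2$, so the convex analysis has to start again from \eqref{eq:curvature}. With the constant $1/2$ the cancellation is exact, and neither $L_i^k$ nor the minimality of $\|d^k\|$ is used after Lemma~\ref{lem:decrease}.

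The individual ingredients have precedents. The cancellation is the one in the textbook proof of the $O(1/k)$ rate of scalar gradient descent. For one objective, the stronger decrease estimate is noted by \citet[Remark~2.1]{yagishita2025}. The observation that consecutive monotone stepsizes have ratio tending to one is familiar from self-adaptive methods for variational inequalities, for example \citet{yang2019}. The convergence argument in Corollary~\ref{cor} is the usual Fej\'er argument, as in \citet[Theorem~3.2]{chen2024}. Little-$o$ rates are known for scalar gradient descent \citep{lee2019} and for a multiobjective regularized Newton method \citep{wu2026}.

Among proofs of the convex rate for other multiobjective methods, those of \citet{fliege2019}, \citet{tanabe2023} and \citet{chen2024} average multipliers over the iterations. Two recent results are closer to ours. \citet[Lemma~3.2 and Theorem~3.2]{miyazaki2026} already avoid multipliers and telescope a bound on the minimum over the objectives. They treat composite problems with backtracking and one common step parameter, and they derive a separate three-point lemma from the strong convexity of the min--max subproblem. \citet[Theorem~3]{hu2026} require of the direction only that it lie in the convex hull of the gradients and give monotone descent, but they assume a constant stepsize of at most $1/L$. Neither result covers Algorithm~\ref{alg}, whose scalings $1/(\alpha\gamma_i^k)$ can vary with $i$ and $k$ and can exceed $1/L$ at every iteration.

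\section{Conclusion}

The convergence theory of AC-SDM and AC-NGDM reduces to the decrease inequality \eqref{eq:decrease} and the fact that $-d^k$ is a convex combination of scaled gradients. Criticality follows by taking a limit, the nonconvex rate by summing function values, and the convex rate by summing squared distances.

As in \citet{jiang2026}, the rates start from an index $N$ for which no a priori bound is given. The counting argument there bounds the number of unsuccessful iterations, but not the position of the last one. Bounds expressed through the initial data alone would need a further argument.

\end{document}
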